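# Identifying Almost All Graphs with the Hodge Laplacian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalues of Hodge Laplacians on the clique complex serve as structural features in graph learning, and comparing them gives a graph isomorphism test. The test is known to fail on particular pairs, but whether it identifies a typical graph has been unknown. This paper proves that it does, establishing the Hodge analogue of Haemers' conjecture. More strongly, let $k=\lceil(1+\lambda)\log_2 n\rceil$ with $\lambda>0$ small and fixed. Almost every $n$-vertex graph is determined, among $n$-vertex graphs, by the eigenvalues of the single Laplacian $\mathbf L_{k-1}$ in one explicit interval of length one. First, we construct a pattern whose occurrences encode induced subgraphs in single eigenvalues. Second, we show that in a random graph every eigenvalue this large is localized around a clique. Third, we use incompressibility to assemble these cliques into an exact isomorphism.

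## 1 Introduction

Spectral features are a standard way to increase the expressive power of graph neural networks. Zhou, Wang and Zhang [1] extended them from the graph Laplacian $\mathbf L_0$ to the Hodge Laplacians $\mathbf L_j$ of the clique complex, and studied Hodge isospectrality as an isomorphism test. They showed that the spectrum of $\mathbf L_1$ is incomparable with the Weisfeiler–Leman tests 1-FWL and 2-FWL. They also observed, as did Lim [2], that non-isomorphic graphs can be isospectral in every order.

These examples leave open how much the eigenvalues lose on a typical input. Color refinement also fails on particular pairs, yet it identifies almost every graph [3]. For eigenvalues the corresponding question is old and difficult. Haemers' conjecture, that the adjacency spectrum determines almost every graph [4, 5], remains open, as does its counterpart for $\mathbf L_0$.

In summary, we answer this question for the Hodge spectra: they determine almost every graph. One Laplacian of logarithmic order suffices, without eigenvectors, multiplicities or message passing. The proof uses the extreme upper end of its spectrum, where eigenvalues come from subgraphs on $O(\log n)$ vertices. There are superpolynomially many such subgraphs, and together they fix every edge. The result is asymptotic, and it does not cover any fixed order such as $\mathbf L_0$ or $\mathbf L_1$.

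## 2 Related work

**Spectral determination.** Koval and Kwan [6] showed that exponentially many graphs are determined by their adjacency spectrum. Arvind et al. [7] showed that eigenvalues together with eigenspace projections identify almost all graphs. The closest results are two theorems of Xiang. The first shows that some matrix built from the adjacency matrix by linear combinations, ordinary products and entrywise products has a spectrum that determines almost all graphs [8]. The second proves the same for the pair of adjacency spectra of a graph and its complement [9], by an arithmetic study of rational orthogonal matrices. Our theorem concerns one standard operator and uses neither result.

**Hodge Laplacians and clique reconfiguration.** Recent work studies the spectrum of $\mathbf L_1$ [10] and its use in positional encodings [11]. Our pattern borrows three ideas. Clique complexes can encode computations in their Laplacians [12]. The cliques of a small graph can form an exponentially long path under single-vertex exchanges [13]. The largest eigenvalue of a caterpillar can be controlled through its legs by a continued fraction [14].

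**Reconstruction of random graphs.** Random graphs can be reconstructed from their subgraphs [15]. Here a shared eigenvalue need not come from isomorphic subgraphs, so a different argument is required. We use standard subgraph-count methods [16–18] and the incompressibility method [19].

## 3 Preliminary

**Graphs.** Graphs are simple and have vertex set $V=[n]$. Put $N=\binom n2$ and $\ell=\log_2 n$. We write $\mathcal N_G(u)$ for the neighborhood of $u$ and $G[T]$ for an induced subgraph. A vertex *misses* every other vertex to which it is not adjacent. A *cell of order $j$* is specified by $j$ vertices and a prescribed adjacency or non-adjacency to each. It consists of the remaining vertices that obey these conditions.

Fix
$$\beta=2^{-50},\qquad \varepsilon=\beta^2/100,\qquad 0<\lambda\le\varepsilon^2/20,\qquad k=\lceil(1+\lambda)\ell\rceil .$$
Throughout, $n$ is sufficiently large, and implied constants may depend on $\lambda$.

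**Hodge Laplacians of the clique complex.** The $j$-simplices are the $(j+1)$-cliques, and $\mathbf L_j=\mathbf B_j^T\mathbf B_j+\mathbf B_{j+1}\mathbf B_{j+1}^T$, where the $\mathbf B_j$ are the signed boundary matrices. Write $\mathbf L=\mathbf L_{k-1}$, a matrix indexed by oriented $k$-cliques. Its diagonal entry at $Q$ is $k$ plus the number of $(k+1)$-cliques containing $Q$. An off-diagonal entry is $\pm1$ if the two cliques share $k-1$ vertices and their union is not a clique. Otherwise it is zero.

Let $D(Q)$ be the set of vertices outside $Q$ that miss at most one vertex of $Q$. For $z\in D(Q)$, let $Q_z$ be obtained by replacing the missed vertex with $z$. Put $Q_z=Q$ if $z$ misses nothing. Then
$$((\mathbf L-k\mathbf I)f)(Q)=\sum_{z\in D(Q)}\pm f(Q_z),\tag{1}$$
with sign $+$ when $Q_z=Q$.

**Description length.** $K(x\mid y)$ denotes prefix Kolmogorov complexity, with $n$, $k$ and the pattern of Section 5 given for free. We use two facts [19]. Fewer than $2^a$ strings have complexity below an integer $a$. For strings of length polynomial in $n$, symmetry of information gives
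$$K(x,y\mid z)=K(y\mid z)+K(x\mid y,z)\pm O(\log n).$$

## 4 Hodge isospectrality on almost all graphs

Section 5 defines an integer $r\sim(1-\lambda^2)\ell/(2\lambda)$. Let $\operatorname{Spec}^*(G)$ be the set of eigenvalues of $\mathbf L(G)$ in $[k+r,\,k+r+1]$.

**Theorem 4.1.** *For all but $o(2^N)$ graphs $G$ on $[n]$, every graph $H$ on $[n]$ with $\operatorname{Spec}^*(H)=\operatorname{Spec}^*(G)$ is isomorphic to $G$.*

The theorem remains true when eigenvalues are truncated to $\lceil\ell^{17}\rceil$ binary places (Appendix A.6). Since the spectrum of $\mathbf L_0$ gives $n$, we obtain the following.

**Corollary 4.2.** *Almost every graph is determined, among all graphs, by the spectra of its Hodge Laplacians.*

Call $G$ *typical* if it satisfies the conclusions of Theorems 6.1 and 7.1 below, together with:

- **(T1)** Every cell of order $j\le16$ has $(1\pm n^{-1/3})2^{-j}n$ vertices.
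- **(T2)** $K(G)\ge N-n$.

Almost all graphs satisfy (T1), by Chernoff's inequality, and (T2), by counting. Thus almost all graphs are typical. It is enough to compare typical graphs with each other.

**Theorem 4.3.** *Two typical graphs with the same $\operatorname{Spec}^*$ are isomorphic.*

*Proof of Theorem 4.1 from Theorem 4.3.* There are $(1+o(1))2^N/n!$ isomorphism classes [20, Chapter 9]. Each has at most $n!$ members, so only $o(2^N/n!)$ classes contain no typical graph. The other classes have pairwise different values of $\operatorname{Spec}^*$. Hence each class without a typical member shares its value with at most one of them. Only $o(2^N/n!)$ classes therefore fail to be determined, and they contain $o(2^N)$ graphs. ∎

## 5 From subgraphs to eigenvalues

We construct a pattern in which a long path of cliques inspects the pairs of a vertex set $S$. Put
$$t=\lceil4\log_2\ell\rceil,\qquad d=2(t-1),\qquad q=2d+2.$$
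A family of equal-sized cliques *forms a path* if it can be ordered so that two members differ in exactly one vertex precisely when they are consecutive.

**The counter.** Let $P_0$ have no vertices. To obtain $P_{i+1}$, add a *register*, which is a path $a_1a_2a_3a_4a_5$ on new vertices. Join $a_1,a_2,a_4,a_5$ to all of $P_i$. Join $a_3$ to the last maximum clique of $P_i$. If the maximum cliques of $P_i$ form the path $C_1,\dots,C_h$, then those of $P_{i+1}$ form the path
$$C_1a_1a_2,\ \dots,\ C_ha_1a_2,\ \ C_ha_2a_3,\ \ C_ha_3a_4,\ \ C_ha_4a_5,\ \dots,\ C_1a_4a_5,$$
where juxtaposition denotes union.

Call $\{a_1,a_2\}$ the *0-pair*, $\{a_4,a_5\}$ the *1-pair*, and $a_3$ the *switch*. A word $\omega\in\{0,1\}^d$ selects one pair from each register, giving a maximum clique $A_\omega$ of $P_d$. Every other maximum clique contains a switch. The first and last cliques correspond to $0\cdots00$ and $0\cdots01$.

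**The track.** Let $\Gamma_0$ be a $q$-clique with a distinguished vertex $p'_0$. For $1\le b\le t$, let $\Gamma_b$ be a copy of $P_d$ completely joined to a new edge $p_bp'_b$. Index its registers by $(\alpha,i)$, where $\alpha\in\{0,1\}$ and $i\in[t]\setminus\{b\}$.

For $0\le b<t$, connect $\Gamma_b$ to $\Gamma_{b+1}$ as follows.

- List the last maximum clique of $\Gamma_b$ as $g_1,\dots,g_q$, with $g_q=p'_b$, and with $g_1=p_b$ if $b\ge1$.
- List the first maximum clique of $\Gamma_{b+1}$ as $h_1,\dots,h_q$, with $h_1=p'_{b+1}$ and $h_q=p_{b+1}$.
- Join $g_i$ to $h_j$ exactly when $j<i$.

The resulting graph $\Gamma$ has $O(\log^2\ell)$ vertices. Add a clique $\Sigma$ of $k-q$ vertices, completely joined to $\Gamma$. Call $\Sigma\cup\Gamma$ the *core*. Its size is $m=k+O(\log^2\ell)$. Let
$$\sigma=\Sigma\cup(\Gamma_0\setminus\{p'_0\}),$$
a clique of size $k-1$.

**The data vertices.** Define
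$$\Phi(a,b)=(a+b)\ell-\binom a2-ab,$$
and let $r$ be the largest integer with $\Phi(m,r)\ge\ell^{3/2}$. Then $r\sim(1-\lambda^2)\ell/(2\lambda)$, so $\ell/(3\lambda)\le r=O(\ell)$.

Choose a set $S$ of $r$ distinct strings in $\{0,1\}^t$ with two properties. Each string has at least three ones, and each pattern on any two positions occurs in at least $r/5$ strings. Independent random strings satisfy all these requirements with probability $1-o(1)$.

Join each $x\in S$ to $\sigma$. Within $\Gamma_b$, for $b\ge1$, join $x$ to exactly the following:

- the $x_i$-pair of each register $(x_b,i)$;
- both pairs of each register $(1-x_b,i)$;
- the vertex $p_b$, if $x_b=0$.

No $x$ is joined to a switch or to any $p'_b$ with $b\ge0$. Consequently,
$$\text{each core vertex outside }\sigma\text{ is adjacent to at most }4r/5\text{ vertices of }S.\tag{2}$$

**Copies.** Call the elements of $R=\Sigma\cup\Gamma\cup S$ *roles*, and put $v=m+r$. A pair of roles is *prescribed* unless both lie in $S$. A *copy* in $G$ is an injection $c:R\to V$ that preserves adjacency and non-adjacency on prescribed pairs. It induces a graph $F(c)$ on $S$. A copy is *isolated* if every vertex outside $c(R)$ misses at least two vertices of $c(\Sigma)$.

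**Theorem 5.1.** *To each graph $F$ on $S$ one can assign an explicit algebraic number $\theta_F\in[r,r+1]$, with different graphs receiving different numbers, such that the following holds. For every isolated copy $c$ in any graph $G$, the number $k+\theta_{F(c)}$ is an eigenvalue of $\mathbf L(G)$.*

The clique $\sigma$ and its $r+1$ common neighbors make the eigenvalue large. The track attaches a tree whose leg lengths record the edges of $F$. The proof is in Appendix A.1.

## 6 From eigenvalues to cliques

An isospectral graph might produce the same eigenvalue from an entirely different subgraph. However, $r$ is nearly the largest number of common neighbors that a $(k-1)$-clique can have in a random graph. This constrains every source of such an eigenvalue.

**Theorem 6.1.** *Almost every graph $H$ has the following property. If $k+\theta$ is an eigenvalue of $\mathbf L(H)$ with $\theta\ge r$, then there are a set $T$ of at most $k+r+\ell^{0.6}$ vertices and a $(k-1)$-clique $\tau\subseteq T$ such that:*

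1. *$k+\theta$ is an eigenvalue of $\mathbf L(H[T])$;*
2. *all but $3\ell^{0.85}$ vertices of $T\setminus\tau$ are adjacent to all of $\tau$.*

The proof is in Appendix A.2. Thus the eigenvalue can nearly be computed inside the neighborhood of any one vertex of $\tau$.

## 7 From cliques to an isomorphism

Give each copy weight $1/M$, where $M=2^{\Phi(m,r)}$, and write $\mu$ for total weight. Let $U$ be a set of vertex pairs of $G$. A copy is *supported by $U$* if at most $\varepsilon\binom r2$ pairs of $c(S)$ lie outside $U$. We say that $U$ *matches* $u$ if it contains all but a fraction $2^{-27}$ of $\mathcal N_G(u)\times\mathcal N_G(u)$. Here $U$ is viewed as a symmetric relation.

**Theorem 7.1.** *Almost every graph $G$ has the following properties.*

1. *For any two roles of $\Sigma$ and any ordered edge, the isolated copies sending these roles to that edge have weight at least $n^{-2}$.*
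2. *For every $U$ with $|U|\le(\frac14+2\varepsilon)N$ that matches no vertex, the copies supported by $U$ have weight $O(|\Gamma|/n)$.*
3. *For every $U$ with $|U|\le(\frac14+2\varepsilon)N$ that matches a vertex $u$, the copies supported by $U$ with $u\notin c(\sigma)$ have weight at most $n^{-4}$.*

The proof is in Appendices A.3 and A.4.

Now let $G,H$ be typical, with $\operatorname{Spec}^*(G)=\operatorname{Spec}^*(H)$. For each isolated copy $c$ in $G$, apply Theorem 6.1 in $H$ to the eigenvalue $k+\theta_{F(c)}$. Fix the resulting sets $T(c)$ and $\tau(c)$.

A neighborhood in $H$ contains about a quarter of all pairs. It can therefore encode only about a quarter of the pairs of $G$. The next lemma, proved in Appendix A.5, makes this precise.

**Lemma 7.2.** *There are sets $U_w$ of pairs of $G$, one for each vertex $w$ of $H$, such that:*

1. *every isolated copy $c$ with $w\in\tau(c)$ is supported by $U_w$;*
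2. *$|U_w|\le(\frac14+2\varepsilon)N$;*
3. *$|U_w\cap U_{w'}|\le(\frac1{16}+5\varepsilon)N$ for $w\ne w'$.*

*Proof of Theorem 4.3.* Put $\varphi(u)=w$ when $U_w$ matches $u$. By (T1), a set matching two vertices has at least $0.43N$ pairs. Two sets matching the same vertex share at least $0.24N$ pairs. Lemma 7.2 therefore shows that $\varphi$ is a well-defined partial injection. Let $B$ and $B'$ be the complements of its domain and range. Then $|B|=|B'|$.

Discard every isolated copy for which some $w=\varphi(u)$ lies in $\tau(c)$ while $u\notin c(\sigma)$. By Theorem 7.1(3), the discarded copies have total weight at most $n^{-3}$. Both $\tau(c)$ and $c(\sigma)$ have $k-1$ vertices, so each remaining isolated copy satisfies
$$|\tau(c)\cap B'|\ge|c(\sigma)\cap B|.\tag{3}$$

Sum (3) over these copies with their weights. Each vertex of $B'$ contributes $O(|\Gamma|/n)$, by Theorem 7.1(2). By Theorem 7.1(1), each $u\in B$ contributes at least
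$$|\Sigma|\deg_G(u)\,n^{-2}-n^{-3}\ge\ell/(3n).$$
Since $|\Gamma|=o(\ell)$, this forces $B=B'=\varnothing$.

Thus $\varphi$ is a bijection, and $\tau(c)=\varphi(c(\sigma))$ for every remaining copy. Every edge of $G$ lies in $c(\sigma)$ for a remaining copy, because $n^{-2}>n^{-3}$. As $\tau(c)$ is a clique, $\varphi$ sends edges to edges. Exchanging $G$ and $H$ shows that they have equally many edges. Hence $\varphi$ is an isomorphism. ∎

## 8 Conclusions

The Hodge isospectrality test identifies almost every graph, and a unit interval of one spectrum already does so. The argument encodes subgraphs in eigenvalues, localizes those eigenvalues in a second graph, and recovers the vertex correspondence from the resulting cliques.

The matrix involved has quasipolynomial size and the constants are extreme, so the theorem measures information content and does not provide a practical encoding. Whether a fixed order suffices remains open. Our localization argument depends on the order exceeding $\log_2 n$.

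## Appendix A: Theoretical analysis and proof

### A.1 Proof of Theorem 5.1

Identify the roles with their images, and put $F=F(c)$.

**The spine.** A clique of $\Gamma$ meeting two pieces meets consecutive ones. It is then contained in a *junction clique*
$$\{g_{i+1},\dots,g_q,h_1,\dots,h_i\},\qquad 1\le i<q.$$
Thus $\Gamma$ has clique number $q$.

The junction cliques link the paths of the pieces into one path. Indeed, every maximum clique of $\Gamma_b$ contains $g_1$, so only the last contains $g_2,\dots,g_q$. The same argument with $h_q$ applies at the other end. Cliques from different junctions differ in at least two vertices, because the first and last words of a counter differ.

Adding $\Sigma$ gives a path of $k$-cliques $Q_0,\dots,Q_L$, called the *spine*, with $Q_0=\sigma+p'_0$. We omit $\Sigma$ from the notation when writing cliques involving $A_\omega$.

**A closed family.** In $\Gamma_b$, say that $\omega$ *calls* $x\in S$ if $\omega_{(x_b,i)}=x_i$ for all $i\ne b$. A called vertex is adjacent to all of $A_\omega$, and any other vertex of $S$ misses at least two vertices of $A_\omega$. A word calls at most one $x$ with $x_b=0$ and at most one $y$ with $y_b=1$.

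Let $\mathcal K$ consist of:

- the spine;
- the *hub cliques* $\sigma+x$, for $x\in S$;
- the clique $A_\omega+p_b+x$, whenever $\omega$ calls $x$ with $x_b=0$;
- the clique $A_\omega+x+y$, whenever $\omega$ also calls $y$ with $y_b=1$ and $xy\in F$.

The last two types form *legs* of length one or two. We determine $D(Q)$ for each $Q\in\mathcal K$. By isolation, it contains no vertex outside the copy.

*Spine cliques.* Vertices of $\Gamma$ give exactly the neighbors along the spine. All of $S$ lies in $D(Q_0)$, giving the hub cliques. A junction clique contains two vertices of the form $p'_b$, and a spine clique with a switch also contains some $p'_b$. In these cases $D(Q)\cap S=\varnothing$. At $A_\omega+p_b+p'_b$, the only possible element of $S$ is a called $x$ with $x_b=0$, which starts the leg.

*Hub cliques.* We have $D(\sigma+x)=(S\setminus\{x\})\cup\{p'_0\}$. Indeed, $p'_1$ misses $g_1$ and $x$, while every other vertex of $\Gamma\setminus\Gamma_0$ misses $g_1$ and $g_2$. Here $g_1,g_2$ belong to the first junction.

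*Leg cliques.* A word calling a vertex has at least two ones, so it is neither first nor last. Hence vertices of other pieces miss at least two vertices of $A_\omega$. So do vertices of the unselected pairs and uncalled vertices of $S$. A switch misses $x$ and a vertex of $A_\omega$. It follows that $D(A_\omega+p_b+x)$ consists of $p'_b$, together with the called $y$ if it exists and $xy\in F$. Also $D(A_\omega+x+y)=\{p_b\}$.

By (1) and symmetry, $\mathcal K$ indexes a diagonal block of $\mathbf L(G)$.

**The eigenvalue.** Orient $Q_0$ and the hub cliques by listing the extra vertex first, followed by a fixed ordering of $\sigma$. Their nonzero mutual entries are then $+1$. The spine and legs form a tree, whose entries can be made $+1$ by orienting outward from $Q_0$.

Consider vectors with a common value $f_*$ on the hub cliques, and write $f_j=f(Q_j)$. By (1), the operator $\mathbf L-k\mathbf I$ preserves this subspace. It gives the value $(r-1)f_*+f_0$ on each hub clique and $rf_*+f_1$ at $Q_0$. At every other clique of $\mathcal K$ it sums the values of the tree neighbors.

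This action is given by an irreducible nonnegative integer matrix depending only on $F$. Let $\theta_F$ be its Perron root. The principal submatrix $\begin{pmatrix}r-1&1\\r&0\end{pmatrix}$ has Perron root $r$, and all row sums are at most $r+1$. Thus $r\le\theta_F\le r+1$.

**Injectivity.** The positions of the legs do not depend on $F$. Their lengths determine $F$, since any two strings differ at some position $b$ and are then called by a common word.

Write $\theta=\theta_F\ge10$. For a positive eigenvector, put $\rho_j=f_j/f_{j-1}$ and $\rho_{L+1}=0$. Eliminating the hub and legs gives
$$\theta=\frac r{\theta-r+1}+\rho_1,\qquad \rho_j=\frac1{\theta-\gamma_j-\rho_{j+1}}\quad(1\le j\le L).\tag{4}$$
Here $\gamma_j$ is $0$, $1/\theta$ or $1/(\theta-1/\theta)$, according as $Q_j$ has no leg, a leg of length one, or a leg of length two. Backward induction gives $\rho_j\le1/5$.

Suppose that $\theta_{F'}=\theta$, and use primes for the quantities of $F'$. Each $|\gamma_j-\gamma'_j|$ is either $0$ or $\eta=1/(\theta(\theta^2-1))$. By (4),
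$$|\rho_j-\rho'_j|\le\tfrac1{25}\bigl(\eta+|\rho_{j+1}-\rho'_{j+1}|\bigr).$$
Hence all these differences are at most $\eta/24$.

The first equation of (4) gives $\rho_1=\rho'_1$. If $\rho_j=\rho'_j$, then $\gamma_j-\gamma'_j=\rho'_{j+1}-\rho_{j+1}$, so both sides vanish. By induction all leg lengths agree, and $F=F'$. ∎

### A.2 Proof of Theorem 6.1

Consider pairs $(Q,D_0)$ in $H\sim G(n,1/2)$, where $Q$ is a $k$-clique and $D_0$ is an $r$-subset of $D(Q)$. Their expected number is at most
$$2^{\Phi(k,r)}(k+1)^r\le2^{2\ell^{3/2}},$$
because $\Phi(m,r)=\ell^{3/2}+O(\ell)$ and $\Phi(k,r)-\Phi(m,r)=O(\ell\log^2\ell)$.

Call two vertices of $D_0$ a *cross pair* if each misses a vertex of $Q$ and the missed vertices differ. With probability $1-o(1)$, every $(Q,D_0)$ satisfies:

- **(a)** At most $\ell^{0.6}$ vertices outside $Q\cup D_0$ miss at most $\ell^{0.8}$ vertices of $Q$.
- **(b)** $D_0$ contains no clique of size at least $\ell^{0.8}/2$.
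- **(c)** If there are at least $\ell^{1.7}$ cross pairs, at least a third of them are non-adjacent.

To see this, condition on the pairs inside $Q$ and between $Q$ and $D_0$. A further vertex qualifies in (a) with probability at most $(k+1)^{\ell^{0.8}}2^{-k}\le n^{-1-\lambda/2}$, independently of the others. Thus (a) fails with probability $2^{-\Omega(\ell^{1.6})}$. The same bound holds for (b), by a union bound over at most $2^r$ subsets, and for (c), by Chernoff's inequality. These bounds outweigh the expected number of pairs.

Let $f$ be an eigenvector for $k+\theta$, normalized so that $\max|f|=|f(Q)|=1$. For every $k$-clique $Q'$, equation (1) gives
$$r|f(Q')|\le\sum_{z\in D(Q')}|f(Q'_z)|\le|D(Q')|.\tag{5}$$
Choose an $r$-subset $D_0\subseteq D(Q)$. Let $T$ consist of all vertices missing at most $\ell^{0.8}$ vertices of $Q$, including $Q$ itself. By (a), $|T|\le k+r+\ell^{0.6}$.

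Put $j_0=\lfloor\ell^{0.8}\rfloor$. No $k$-clique $Q'$ has $|Q'\setminus Q|=j_0$. Otherwise $Q'\subseteq T$, and at least $j_0-\ell^{0.6}$ of its vertices lie in $D_0$, contrary to (b).

Consequently every $Q'$ reachable from $Q$ by moves $Q'\mapsto Q'_z$ has $|Q'\setminus Q|<j_0$. It therefore satisfies $Q'\cup D(Q')\subseteq T$. These cliques index a block common to $\mathbf L(H)$ and $\mathbf L(H[T])$, and $f$ is nonzero on it. This proves the first assertion.

Applying (5) at $Q$ gives
$$\sum_{z\in D(Q)}(1-|f(Q_z)|)\le|D(Q)|-r\le\ell^{0.6}.$$
Applying it at $Q_z$ shows that at most $\ell^{0.6}+r(1-|f(Q_z)|)$ vertices of $T\setminus Q_z$ lie outside $D(Q_z)$. If $y,z$ form a non-adjacent cross pair, then $y$ is such a vertex. Summing over $z\in D_0$, there are at most $2r\ell^{0.6}$ non-adjacent cross pairs. By (c), there are fewer than $\ell^{1.7}$ cross pairs in total.

Group the vertices of $D_0$ that miss a vertex of $Q$ according to the vertex missed. If $j$ of them lie outside a largest group, there are at least $j^2/2$ cross pairs. Hence $j\le2\ell^{0.85}$. Obtain $\tau$ from $Q$ by deleting the vertex missed by that group, or any vertex if there are no groups. At most $j+\ell^{0.6}\le3\ell^{0.85}$ vertices of $T\setminus\tau$ miss a vertex of $\tau$. ∎

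### A.3 Counting copies

For $J\subseteq R$, let $e(J)$ count its prescribed pairs. A *root* is an injection $\kappa:I\to V$, with $I\subseteq R$ and $|I|\le15$, that respects the prescribed pairs in $I$. Let $[\kappa]$ be the set of copies extending it, and put $\pi(\kappa)=2^{e(I)}n^{-|I|}$.

For $i\in S$, let $W_i$ be the cell prescribed for role $i$ by the core roles of $\kappa$. For $X\subseteq V$, define its *mean density*
$$\delta_\kappa(X)=\frac1r\sum_{i\in S}\frac{|X\cap W_i|}{|W_i|}.$$

**Lemma A.1.** *Almost every graph satisfies Theorem 7.1(1) and the following, for every root $\kappa$.*

1. *$\mu([\kappa])\le2\pi(\kappa)$.*
2. *For every $X$ with $\delta_\kappa(X)\le1-\beta/2$, there is a set $E$ of at most $2nv^2$ pairs with this property: the copies in $[\kappa]$ that have $|c(S)\cap X|\ge(1-\beta/4)r$ and send no pair of non-root roles into $E$ have weight at most $2n^{-10}\pi(\kappa)$.*

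*Proof.* We first show that, for any $x=\ell^{O(1)}$,
$$\sum_{\varnothing\ne J\subseteq R}(x/n)^{|J|}2^{e(J)}\le n^{-0.4},\tag{6}$$
even if one extra role is added to $S$.

If $J$ has $a$ core roles and $b$ data roles, then $n^{-|J|}2^{e(J)}=2^{-\Phi(a,b)}$. For $a+b\le\ell$ we have $\Phi(a,b)\ge(a+b)\ell/2$. On the whole rectangle $[0,m]\times[0,r+1]$, we have $\Phi(a,b)\ge c_0(a+b)\sqrt\ell$ for some constant $c_0>0$. Indeed, the difference is concave in each variable, so it suffices to check the four corners. At the last corner, $\Phi(m,r+1)\ge\ell^{3/2}-O(\ell)$. There are at most $(v+1)^j$ sets of size $j$, and summing the two ranges proves (6).

Fix a potential root and expose all pairs meeting its image. We may assume that it is a root and that its cells satisfy (T1). For $i\notin I$, let $V_i$ be the set of vertices outside its image that are compatible with $\kappa$ in role $i$. Then
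$$M_\kappa:=2^{-e(R\setminus I)}\prod_{i\notin I}|V_i|=(1+o(1))\,\pi(\kappa)M.$$
There are $n^{O(1)}$ potential roots. All failure probabilities below are $n^{-\omega(1)}$, so a union bound applies.

*Upper bound.* Let $Z=|[\kappa]|$ and $s=\lceil\ell^2\rceil$. Condition on the presence of fewer than $s$ given extensions. Classify a further extension by the set $J$ of non-root roles mapped into their vertices. Its prescribed non-root pairs not contained in $J$ are still unexposed. The expected number of further extensions is therefore at most
$$M_\kappa\sum_{J\subseteq R\setminus I}(2^{16}sv/n)^{|J|}2^{e(J)}=(1+o(1))M_\kappa.$$
Thus $\mathbb EZ^s\le((1+o(1))M_\kappa)^s$. Markov's inequality proves part 1.

*Deletion.* Fix $X$, and say that an extension *passes* if $|c(S)\cap X|\ge(1-\beta/4)r$. By Hoeffding's inequality, the fraction of choices in $\prod V_i$ that pass is at most $\exp(-2\beta^2r/25)\le n^{-11}$.

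Count sequences of $2n$ passing copies whose images of non-root pairs are pairwise disjoint. Their expected number is at most $(n^{-10}\pi(\kappa)M)^{2n}$. If part 2 fails for $X$, greedy selection gives at least $(2n^{-10}\pi(\kappa)M)^{2n}$ such sequences. This has probability at most $2^{-2n}$, which permits a union bound over all $2^n$ sets $X$.

*Lower bound.* Let $I$ consist of two roles of $\Sigma$, so that $\pi(\kappa)=2n^{-2}$. Independently color each vertex with a uniformly random role. Let $Z'$ count extensions in which every non-root role is mapped to its own color. Except with probability $\exp(-n^{\Omega(1)})$, each $V_i$ contains $(1\pm n^{-1/4})|V_i|/v$ vertices of color $i$.

Fix such a coloring. The prescribed value of a vertex pair depends only on its colors. After complementing the variables prescribed to be non-edges, $Z'$ counts members of a set family contained in a binomial random set. Janson's inequality [16] states that
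$$\Pr(Z'\le0.9\,\mathbb EZ')\le\exp\bigl(-(\mathbb EZ')^2/(200\bar\Delta)\bigr),$$
where $\bar\Delta$ sums the joint probabilities over ordered pairs of intersecting members, including equal ones. By (6) with $x=8v$, we have $\bar\Delta/(\mathbb EZ')^2\le n^{-0.4}$.

By Markov's inequality, except with probability $\exp(-n^{\Omega(1)})$ over $G$, at least nine tenths of all colorings give
$$Z'\ge(0.9-o(1))v^{-(v-2)}M_\kappa.$$
Each extension is counted with probability $v^{-(v-2)}$. Hence $Z\ge0.8\,\pi(\kappa)M$.

A non-isolated copy extends to a pattern with one more role, required to be adjacent to a specified set of $|\Sigma|-1$ roles of $\Sigma$. The moment bound applies to each of these $|\Sigma|$ patterns, since (6) allows an extra data role. The non-isolated extensions therefore have weight at most
$$O(|\Sigma|\,n\,2^{-|\Sigma|})\,\pi(\kappa)=n^{-\lambda+o(1)}\pi(\kappa).$$
Subtracting proves Theorem 7.1(1). ∎

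### A.4 Proof of Theorem 7.1(2) and (3)

Fix a graph satisfying (T1) and Lemma A.1, and a set $U$ with $|U|\le(\frac14+2\varepsilon)N$. For a root $\kappa$, let $\Delta(\kappa)$ be the density of $U$ in $W_i\times W_j$, averaged over $i,j\in S$. This depends only on the core roles of $\kappa$. Call $\kappa$ *dense* if $\Delta(\kappa)\ge1-\beta$.

**Lemma A.2.** *Apart from weight at most $n^{-4}$, every copy supported by $U$ has a dense restriction to at most eight core roles.*

*Proof.* Let $\mathcal B$ be the set of supported copies with no such restriction. For $0\le j\le5$, let $p_j$ be the maximum of $\mu(\mathcal B\cap[\kappa])/\pi(\kappa)$ over roots with at most $3j$ roles, of which at most $2j$ are in the core. Lemma A.1 gives $p_5\le2$.

Take such a root with $j\le4$. If it is dense, then $\mathcal B\cap[\kappa]$ is empty. Otherwise, let $U(z)$ denote the neighborhood of $z$ in $U$, and put
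$$X_0=\{z:\delta_\kappa(U(z))\ge1-\beta/2\}.$$
Since $\Delta(\kappa)\ge(1-\beta/2)\delta_\kappa(X_0)$, we have $\delta_\kappa(X_0)\le1-\beta/2$.

In a supported copy, all but $\sqrt\varepsilon\,r=\beta r/10$ vertices of $c(S)$ have at least $(1-\beta/4)r$ neighbors in $U$ within $c(S)$. Consequently, one of the following holds:

- At least $(1-\beta/4)r$ vertices of $c(S)$ lie in $X_0$.
- Some non-root data role $i$ has $z=c(i)\notin X_0$, and at least $(1-\beta/4)r$ vertices of $c(S)$ lie in $U(z)$.

Apply Lemma A.1(2) to $(\kappa,X_0)$ in the first case. In the second, apply it to $(\kappa+(i\mapsto z),U(z))$ for each possible $i,z$. Adding a data role does not change the cells $W_i$.

The values $\pi(\kappa')$ of all roots used here sum to $O(r)\pi(\kappa)$. A copy that sends a non-root pair into the corresponding set $E$ extends one of at most $2nv^4$ roots with two further roles. Each of these has $\pi$-value $O(n^{-2})\pi(\kappa')$. Therefore
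$$p_j\le O(r)\bigl(n^{-10}+v^4n^{-1}p_{j+1}\bigr).$$
Five iterations give $\mu(\mathcal B)=p_0\le n^{-5+o(1)}$. ∎

Call a cell $Y$ of order $j\le8$ *full* if $U$ omits at most a fraction $\eta_j=2^{-26-j}$ of $Y\times Y$. It is *minimal* if no proper subset of its defining conditions gives a full cell. The order-zero cell $V$ is not full, and $\mathcal N_G(u)$ is full exactly when $U$ matches $u$.

**Lemma A.3.** *The number of minimal full cells is bounded by an absolute constant.*

*Proof.* The sunflower lemma [21] says that a sufficiently large family of sets of bounded size contains any prescribed number of sets with a common pairwise intersection. Suppose there are too many minimal full cells. After pigeonholing orders and prescribed adjacencies, we obtain $\Lambda$ of them, $Y_1,\dots,Y_\Lambda$, of the same order $j$. They share $j_0<j$ conditions, and their remaining conditions involve disjoint sets of vertices. Here $\Lambda$ is a large absolute constant.

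Let $Y$ be the cell of the shared conditions, and put $p=4^{j_0-j}$. For a uniform pair in $Y\times Y$, let $\xi$ count the sets $Y_i\times Y_i$ containing it. By (T1), $\xi$ has mean $(p+o(1))\Lambda$ and variance at most $\Lambda$. Chebyshev's inequality gives $\Pr(\xi<2p\Lambda/3)\le10/(p^2\Lambda)$.

Fullness of the $Y_i$ gives $\mathbb E[\xi\,\mathbf 1_{\text{pair}\notin U}]\le(p+o(1))\Lambda\eta_j$. The fraction of $Y\times Y$ omitted by $U$ is thus at most
$$(3/2+o(1))\eta_j+10/(p^2\Lambda)\le2\eta_j\le\eta_{j_0}.$$
Hence $Y$ is full, contradicting minimality. ∎

*Proof of Theorem 7.1(2).* Suppose a copy has a dense restriction to at most eight core roles. One of the at most $2^8$ cells $W_i$ occurs for at least $2^{-8}r$ data roles. The fraction of its pairs omitted by $U$ is at most $2^{16}\beta=2^{-34}$, so it is full. Some subset of its conditions defines a minimal full cell, whose defining vertices lie in the image of the core.

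If this cell has order at least two, Lemma A.1 bounds the weight of such copies by $O(m^2/n^2)$. If it has order one, it is the non-neighborhood of a vertex, because $U$ matches no vertex. That vertex has a role in $\Gamma$, since $\Sigma$ is completely joined to $S$. These copies have weight $O(|\Gamma|/n)$. Sum over the minimal full cells using Lemma A.3, and add the exceptional weight from Lemma A.2. ∎

*Proof of Theorem 7.1(3).* Since $U$ matches $u$, its size bound implies that at most $2^{-28}n^2$ of its ordered pairs lie outside $\mathcal N_G(u)\times\mathcal N_G(u)$. For a root $\kappa$ with at most eight core roles, (T1) then gives
$$\Delta(\kappa)\le\delta_\kappa(\mathcal N_G(u))^2+2^{-11}.$$
If $u$ is outside the image of $\kappa$, this mean density is $1/2+o(1)$. If $u$ has a core role outside $\sigma$, it is at most $4/5$, by (2). In neither case is $\kappa$ dense. Thus every supported copy with $u\notin c(\sigma)$ is exceptional in Lemma A.2. ∎

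### A.5 Proof of Lemma 7.2

For an isolated copy $c$ with $w\in\tau(c)$, form a *record* containing:

- the list $c(S)$, in the order of the roles, and the list $T(c)$;
- the adjacency in $H$ of every pair of $T(c)$ that meets $T(c)\setminus\mathcal N_H(w)$;
- the position of $k+\theta_{F(c)}$ among the at most $2^{|T(c)|}$ eigenvalues of $\mathbf L(H[T(c)])$.

By Theorem 6.1, $|T(c)\setminus\mathcal N_H(w)|\le3\ell^{0.85}+1$. The record therefore has length at most
$$(2r+k)\ell+o(\ell^2)\le3r\ell.$$
Together with the labeled graph $H[\mathcal N_H(w)]$, it determines $H[T(c)]$ and the eigenvalue. By Theorem 5.1, it then determines $G[c(S)]$. This decoding is effective: try all $F$ and compare algebraic numbers.

Start with $U_w=\varnothing$. While some isolated copy with $w\in\tau(c)$ is not supported by $U_w$, add all pairs of $c(S)$ to $U_w$ and store its record. On termination, part 1 holds.

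Each step adds more than $\varepsilon\binom r2$ pairs. The concatenation $a_w$ of the stored records thus has length at most
$$\frac{3r\ell N}{\varepsilon\binom r2}\le(18+o(1))\frac\lambda\varepsilon N\le\varepsilon N.$$
It determines $U_w$. Together with $H[\mathcal N_H(w)]$, it also determines $G$ on $U_w$. Describing the remaining pairs of $G$ explicitly and using (T1) and (T2), we obtain
$$N-n\le\varepsilon N+(\tfrac14+o(1))N+N-|U_w|.$$
This proves part 2.

For part 3, let $a$ consist of $a_w$, $a_{w'}$ and the two vertex sets $\mathcal N_H(w)$, $\mathcal N_H(w')$. Its length is at most $(2\varepsilon+o(1))N$. Put
$$x=H[\mathcal N_H(w)],\qquad y=H[\mathcal N_H(w')],$$
and let $z$ be the restriction of $G$ to $U_w\cap U_{w'}$. Both $K(x\mid a)$ and $K(y\mid a)$ are at most $(\frac14+o(1))N$.

By (T1), $x$ and $y$ together cover $(\frac7{16}+o(1))N$ pairs. Applying (T2) to $H$ and to $G$, with the uncovered pairs described explicitly, gives
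$$K(x,y\mid a)\ge(\tfrac7{16}-2\varepsilon-o(1))N,\qquad K(z\mid a)\ge|U_w\cap U_{w'}|-(2\varepsilon+o(1))N.$$
Given $a$, the string $z$ is computable from $x$ and also from $y$. Symmetry of information therefore yields
$$\begin{aligned}K(x,y\mid a)&\le K(z\mid a)+K(x\mid z,a)+K(y\mid z,a)+O(\log n)\\&\le K(x\mid a)+K(y\mid a)-K(z\mid a)+O(\log n).\end{aligned}$$
Combining these inequalities gives $|U_w\cap U_{w'}|\le(\frac1{16}+4\varepsilon+o(1))N$, which proves part 3. ∎

### A.6 Finite precision

Each $\theta_F$ is an eigenvalue of an integer matrix of size at most $s=O(t2^d)=O(\ell^8\log\ell)$, whose spectral radius is at most $r+1$. For $F\ne F'$, the difference $\theta_F-\theta_{F'}$ is a nonzero algebraic integer of degree at most $s^2$. All its conjugates have modulus at most $2r+2$. Its norm is a nonzero integer, so
$$|\theta_F-\theta_{F'}|\ge(2r+2)^{-s^2}=2^{-o(\ell^{17})}.$$

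Suppose that $\operatorname{Spec}^*(G)$ and $\operatorname{Spec}^*(H)$ agree after truncation to $\lceil\ell^{17}\rceil$ binary places. For each isolated copy, apply Theorem 6.1 to an eigenvalue of $H$ with the same truncation as $k+\theta_{F(c)}$. In Appendix A.5, record this eigenvalue and decode by choosing the nearest $k+\theta_F$. The separation bound shows that this recovers $F(c)$. The rest of the proof is unchanged. ∎
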